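# Collusion Detection in Crowdsourcing without an Honest Majority: An Oracle Property below the Root-T Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Liu and Zhang (2021) proved an oracle property for detecting colluding workers. Their theorem fixes the crowd and the collusion probabilities, concerns an unspecified local maximizer, and assumes identifiability. We show that this assumption fails for the unrestricted General Dawid-Skene model, and we prove an oracle property that does not need it. Coalitions may overlap, cover the whole crowd, and coordinate their answers arbitrarily. The main structural requirement is that each coalition has three members who belong to no other; for binary labels, three cannot be replaced by two. With $W$ workers and $T$ tasks, an explicit estimator recovers all coalitions exactly, even when $W$ is exponential in $T$. If each coalition has $k$ exclusive members, it suffices that it colludes with probability of order $\sqrt{k\rho^k\log W/T}+k\log W/T$, where $\rho<1$ bounds the entries of the confusion matrices. For $k\le\sqrt W$, this is minimax optimal whenever the first term dominates, and within a factor $\log T$ of optimal otherwise. The estimates are asymptotically normal. For large coalitions, they have the same limit law as if every act of collusion had been observed.

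**Keywords:** crowdsourcing, collusion, identifiability, minimax rate, oracle property

## 1. Introduction

A requester who buys labels from a crowd usually sends each task to several workers and judges the workers by how often they agree. This is sound when their errors are independent (Dawid and Skene, 1979). It breaks down when workers copy one another or when one person runs several accounts, since agreement then no longer indicates skill.

Song et al. (2021) addressed this by giving each pair of workers a collusion probability $H_{i,j}$ and maximizing a penalized pairwise profile likelihood. Their main result, Theorem 3 of that paper, is an oracle property. As the number of tasks grows, some local maximizer sets the zero $H_{i,j}$ exactly to zero and is asymptotically normal in the other coordinates. The theorem does not say how rare collusion may be or how large the crowd may be, and it assumes identifiability. Other guarantees for dependent workers rely on an honest majority, a sparse dependency graph, or independence between groups (Section 6).

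We propose an estimator, CORD (COalition Recovery from Disagreement), that needs none of these. It improves the oracle property in three ways.

1. **Identifiability is proved rather than assumed.** There need not be any honest worker, and the colluders' answers may have any joint distribution.
2. **Selection is guaranteed in finite samples, at an optimal rate.** The smallest recoverable collusion probability decreases exponentially with the number of exclusive members of a coalition, from about $T^{-1/2}$ to about $T^{-1}$.
3. **The estimator matches a stronger oracle.** For large coalitions, it is asymptotically equivalent to an estimator that is told on which tasks collusion took place.

In return, every coalition must have three exclusive members. This excludes colluding pairs, whose collusion probability we show to be unidentifiable in general.

Section 2 gives the model and Section 3 constructs the estimator. Section 4 states the guarantees and lower bounds, and Section 5 counts the computation. Earlier work is discussed in Section 6 and open questions in Section 7. The proofs of the main results are in the appendices.

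## 2. Setup

Workers $\mathcal W=\{1,\dots,W\}$ each label $T$ independent and identically distributed tasks, using labels in $\mathcal C=\{1,\dots,C\}$ with $C\ge2$. On a generic task, the unobserved true label $Y$ has distribution $\boldsymbol m$, and worker $i$ reports $L_i$. For $B\subseteq\mathcal W$, write $L_B=(L_i)_{i\in B}$. The notation $L_B\equiv l$ means that everyone in $B$ reports $l$; it is true when $B$ is empty.

There is an unknown family $\mathcal S$ of subsets of $\mathcal W$, called *coalitions*. On each task, a coalition $S$ has a state $\xi_S\in\{0\}\cup\mathcal C$, and it is *active* if $\xi_S\neq0$. A worker who is in no active coalition is *free*. Labels are generated as follows.

- The active coalitions are pairwise disjoint, and the family of active coalitions is independent of $Y$. The joint law of $Y$ and $\xi=(\xi_S)_{S\in\mathcal S}$ is otherwise arbitrary.
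- All members of an active coalition $S$ report $\xi_S$.
- Given $(Y,\xi)$, the free workers answer independently, and free worker $i$ reports $l$ with probability $a_i(Y,l)$.

Thus the baseline is the General Dawid-Skene (DS) model with confusion matrices $\boldsymbol a_i$. A worker may collude with different partners on different tasks. Let $h_S=p(\xi_S\ne0)>0$. The probability that workers $i$ and $j$ collude on a task is
$$H_{i,j}=\sum_{S\ni i,j}h_S .$$

Let $d_i$ be the number of coalitions containing $i$, and call $i$ *honest* if $d_i=0$. The *core* of $S$ is $S^\circ=\{i\in S:d_i=1\}$, and $k_S=|S^\circ|$. Let $\rho<1$ be an upper bound on all entries $a_i(y,l)$; necessarily $\rho\ge1/C$. For some $\eta\in(0,1/2]$, we assume the following.

**(A1)** All entries of $\boldsymbol m$ and of the $\boldsymbol a_i$, and all singular values of the $\boldsymbol a_i$, are at least $\eta$.

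**(A2)** Every coalition has $k_S\geq3$, and at least ten workers have $d_i\le1$.

**(A3)** Any three workers are simultaneously free with probability at least $\eta$. For every coalition $S$ and all $i,j\notin S$, possibly equal, $p(S\text{ active},\ i\text{ and }j\text{ free})\geq\eta h_S$.

Condition (A3) excludes workers who always collude and outsiders who always collude when $S$ does. Nothing bounds the size of a coalition or the number of coalitions a worker joins. All eight simulation scenarios of Song et al. (2021) with collusion probability $0.5$ satisfy (A1)–(A3) with $\eta=0.3$.

## 3. Collusion Detection

### 3.1 Limits of the Pairwise Model

Song et al. (2021) assume that every pair of workers satisfies
$$p(L_i=l,L_j=l'\mid Y=y)=(1-H_{i,j})\,a_i(y,l)a_j(y,l')+H_{i,j}\,I(l=l')\,b_{i,j}(y,l), \tag{1}$$
where $\boldsymbol b_{i,j}$ is a stochastic matrix. Their profile likelihood depends on $\boldsymbol m$ and the $\boldsymbol a_i$ only through the matrices $\boldsymbol a_i^\top\operatorname{diag}(\boldsymbol m)\boldsymbol a_j$.

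**Proposition 1 (Limits of the pairwise model)**

*(a) Under the General DS baseline, every parameter whose $\boldsymbol m$ and $\boldsymbol a_i$ have positive entries lies on a nonconstant continuous curve along which the pairwise profile likelihood is constant for every data set.*

*(b) Suppose that (1) holds for all pairs, and that every worker $i$ has some $j$ with $H_{i,j}=0$. Then $H_{i,j}>0$ implies $\boldsymbol a_i=\boldsymbol a_j=\boldsymbol b_{i,j}$.*

Positive entries are a regularity condition of the earlier oracle theorem. By (a), its identifiability assumption therefore never holds for the General DS baseline, even after adding strict inequalities such as $m_1>m_2$. By (b), its model essentially requires colluders to have identical skills and to be equally accurate when colluding. We therefore look beyond pairs.

### 3.2 Unbiased Indicators

Call workers *twins* if they belong to exactly the same coalitions. A *twin class* is an equivalence class of this relation with at least three members. Every core is a twin class. On each task, twins are either all free or all in the same active coalition. A disagreement between two of them thus certifies that all of them are free.

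For three twins $B=(i,j,u)$ and $x\in\mathcal C^3$, define
$$\chi_y(x)=I(x_1=1,x_2=2)\,\frac{\boldsymbol a_u^{-1}(x_3,y)}{a_i(y,1)a_j(y,2)},$$
$$\psi_l(x)=I\big(x=(l,l,l)\big)-\sum_{y}a_i(y,l)a_j(y,l)a_u(y,l)\,\chi_y(x).$$

**Lemma 1 (Unbiased indicators)** *Given $Y$, $\xi$ and all labels outside $B$, the conditional mean of $\chi_y(L_B)$ is $I(Y=y,\ B\text{ free})$. The conditional mean of $\psi_l(L_B)$ is the indicator that $B$ lies in an active coalition reporting $l$.*

*Proof.* If $B$ is not free, then $L_B$ is constant, every $\chi_y(L_B)$ vanishes, and both claims hold. If $B$ is free and $Y=y'$, the first claim follows from $\sum_c a_u(y',c)\boldsymbol a_u^{-1}(c,y)=I(y=y')$. The two terms of $\psi_l$ then have equal means. ∎

### 3.3 The Estimator

Let $\hat p$ and $\hat E$ denote frequencies and averages over the $T$ tasks. A *pattern of order $n$* is an event $\{L_B=z\}$ with $|B|=n\geq1$. CORD has a tuning parameter $\lambda\ge1$, a search depth $r\geq5$ and an error level $\delta\in(0,1)$. Put
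$$\Lambda=\log(4CW/\delta),\qquad \tau_n(q)=\sqrt{qn\Lambda/T}+n\Lambda/T .$$
Below, "first" refers to the numbering of the workers. Any quantity left undefined is given an arbitrary admissible value.

**Step 1: find the twins.** A triple $A$ *passes* if the following holds for each ordering of $A$, all labels $l\ne l'$, and each nonconstant $x\in\mathcal C^3$. There is $\boldsymbol\gamma\in\mathbb R^C$ with $\|\boldsymbol\gamma\|_1\le\lambda$ such that
$$\Big|\hat p(L_A=x,F)-\sum_{c}\gamma_c\,\hat p\big(L_A=(l,l',c),F\big)\Big|\le4\lambda\,\tau_{n+3}(\hat p(F)) \tag{2}$$
for every pattern $F$ of order $n\le r$ on workers outside $A$. Merge intersecting passing triples, and treat the resulting sets as the twin classes.

**Step 2: estimate the baseline.** A set $D$ of workers drawn from twin classes is *certifiable* if every twin class has two members outside $D$. Let $F_D$ be the event that, in each class meeting $D$, the first two members outside $D$ report 1 and 2. Take the lexicographically first certifiable triple $D_0$, and fit
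$$\hat p(L_{D_0}=x,F_{D_0})\approx\sum_y g_y\prod_{i\in D_0}a_i(y,x_i) \tag{3}$$
by least squares over $\boldsymbol g\in[0,1]^C$ and stochastic matrices.

For any other worker $i$ in a twin class, take the first $u\in D_0$ for which $\{u,i\}$ is certifiable, and let $F=F_{\{u,i\}}$. Form the matrix
$$\hat Q(l,l')=\hat p(L_u=l,L_i=l',F). \tag{4}$$
Obtain $\hat{\boldsymbol a}_i$ by dividing each row of $\hat{\boldsymbol a}_u^{-\top}\hat Q$ by its sum and truncating the entries to $[0,1]$. Substituting these estimates defines $\hat\chi_y$ and $\hat\psi_l$. Set $\hat m_y\propto\hat E\hat\chi_y$, using the first three members of the first class.

**Step 3: select the colluding pairs.** For each twin class $G$ and each $3\le k\le|G|$, let $B$ be the first three members of $G$ and $B'$ the next $k-3$. Put $\hat\Psi_l=\hat\psi_l(L_B)I(L_{B'}\equiv l)$ and
$$\hat q=\sum_l\hat p(L_{B'}\equiv l),\qquad \hat\alpha=\sum_l\hat E\hat\Psi_l,\qquad \hat\beta_j=\sum_l\hat E\big[\hat\Psi_l\,I(L_j\ne l)\big]\quad(j\notin G).$$
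If $\hat\alpha>\lambda^2\tau_k(\hat q)$, join by an edge every pair in
$$N=G\cup\{j\notin G:\hat\beta_j\le\lambda\tau_k(\hat q)\}.$$

**Step 4: refit.** In the resulting graph, let $\hat{\mathcal S}$ consist of the closed neighborhoods that are cliques with more than one vertex. For $S\in\hat{\mathcal S}$, let $\hat h_S$ be the value of $\hat\alpha$ for $G=S^\circ$ and $k=k_S$. Set $\hat H_{i,j}=\sum_{S\in\hat{\mathcal S}:\,i,j\in S}\hat h_S$.

For a worker $i$ outside all twin classes, estimate $\boldsymbol a_i$ from (4), with $u$ the first member of $D_0$. Here $F$ is the event that the first two members other than $u$ report 1 and 2, both in the class of $u$ and in the core of each coalition containing $i$.

## 4. Finite-Sample and Asymptotic Properties

Let $\|\cdot\|$ denote the largest absolute entry. The data cannot reveal the names of the values of $Y$, so statements about $\boldsymbol m$ and the $\boldsymbol a_i$ hold after one common permutation of those values. The detection level of a coalition is
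$$\varepsilon_S=\min_{3\le k\le\min(k_S,r)}\left\{\sqrt{\frac{k\rho^k\Lambda}{T}}+\frac{k\Lambda}{T}\right\}.$$

**Theorem 1 (Finite-sample selection and estimation)** *There is a constant $K$, depending only on $C$ and $\eta$, with the following property. Suppose that (A1)–(A3) hold, that $\lambda\ge K$ and $T\geq K\Lambda$, and that*
$$h_S\geq K\lambda^4\varepsilon_S\quad\text{for every }S\in\mathcal S. \tag{5}$$
*Then, with probability at least $1-\delta$:*

*(a) Exact selection: $\hat{\mathcal S}=\mathcal S$, and $\hat H_{i,j}=0$ if and only if $H_{i,j}=0$.*

*(b) Estimation: for all coalitions $S$ and workers $i$,*
$$|\hat h_S-h_S|\le K\sqrt{\frac{(h_S+\rho^{k_S})\Lambda}{T}},\qquad \|\hat{\boldsymbol m}-\boldsymbol m\|\le K\sqrt{\frac\Lambda T},\qquad \|\hat{\boldsymbol a}_i-\boldsymbol a_i\|\le K^{1+d_i}\sqrt{\frac\Lambda T}.$$

The number of workers enters (5) only through $\log W$, and the degree of the collusion graph does not enter at all. The next theorem gives the oracle property. Its first part has the same conclusions as that of Song et al. (2021), with tuning that requires no knowledge of $\eta$.

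**Theorem 2 (Oracle property)**

*(a) Fix a model satisfying (A1)–(A3) for some $\eta>0$, and take $r=5$, $\lambda=\log T$ and $\delta=1/T$. Let $\boldsymbol\theta_c$ collect $\boldsymbol m$, the $\boldsymbol a_i$ and the nonzero $H_{i,j}$. As $T\to\infty$, selection is exact with probability tending to one, and $\sqrt T(\hat{\boldsymbol\theta}_c-\boldsymbol\theta_c)$ converges in law to a centered normal vector.*

*(b) Let the model and $W$ vary with $T$, with $C$ and $\eta$ fixed, so that the hypotheses of Theorem 1 hold with $\delta\to0$. For any deterministic sequence of coalitions $S$, let $\bar h_S$ be the fraction of tasks on which $S$ was active. Then*
$$\hat h_S-\bar h_S=O_p\Big(\sqrt{\rho^{k_S}/T}\Big).$$
*If also $\rho^{k_S}=o(h_S)$, then*
$$\sqrt{\frac{T}{h_S(1-h_S)}}\,(\hat h_S-h_S)\ \to\ N(0,1)\quad\text{in law}.$$

Part (a) implies that $\mathcal S$, the $h_S$, $\boldsymbol m$ and the $\boldsymbol a_i$ are identifiable under (A1)–(A3). Part (b) shows that, for a large core, nothing is lost to first order by not observing the collusion.

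The next result shows that the signal condition and the core size cannot be substantially weakened.

**Theorem 3 (Lower bounds)**

*(a) Let $W\ge10$, $3\le k\le W/2$ and $\rho\in(1/C,1)$. Let $Y$ be uniform, and let each free worker be correct with probability $\rho$, with errors uniform over the other labels. Suppose that a single coalition $S$ of size $k$ is active with probability $h\le1/2$ and then reports $Y$. If*
$$Th\log(1+h\rho^{-k})\le\tfrac14\,k\log(W/k),$$
*then every estimator of $S$ errs with probability at least $1/2$ for some $S$. This holds even if the true labels and all other parameters are known.*

*(b) If $C=2$ and (A2) is weakened to allow $k_S=2$, then $H_{i,j}$ is not identifiable, even when $\mathcal S$ and the true labels are known.*

To compare the bounds, fix $\rho\in(1/C,1)$ and $0<\eta\le\min(1-\rho,\,C\rho-1)/(C-1)$. For $h\in(0,1]$, let $\mathcal M(k,h)$ be the set of models that satisfy (A1)–(A3), have confusion entries at most $\rho$, and have $k_S\geq k$ and $h_S\ge h$ for all $S$.

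**Corollary 1 (Minimax threshold)** *Suppose that $W\geq10$, $3\le k\le\sqrt W$ and $T\rho^k\geq k\log W$. Put*
$$h^*=\sqrt{k\rho^k\log W/T}.$$
*There is $K'=K'(C,\eta)$ such that, if $h\geq K'h^*$, CORD with $r=\max(k,5)$, $\lambda=K$ and $\delta=1/W$ recovers $\mathcal S$ with probability at least $1-1/W$ throughout $\mathcal M(k,h)$. If $h\le h^*/3$, every estimator fails with probability at least $1/2$ somewhere in $\mathcal M(k,h)$.*

For example, let $W$ be a positive power of $T$ and let $\rho^k\asymp T^{-\kappa}$ with $0<\kappa<1$. The threshold then has order $T^{-(1+\kappa)/2}\log T$, which is polynomially smaller than $T^{-1/2}$. When $T\rho^k<k\log W$, Appendix D places the threshold between the orders $\log W/T$ and $\log T\log W/T$.

## 5. Computation

Regard $C$ as fixed. Step 1 counts $O((CW)^{r+3})$ frequencies and solves $O(W^3)$ linear feasibility problems in $C$ variables. Step 2 solves one least-squares problem whose size depends only on $C$. The remaining operations are averages, inversions of $C\times C$ matrices and clique checks.

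CORD therefore takes polynomial time for fixed $r$, and it involves no initialization or choice among local maxima. Depth $r=5$ already gives Theorem 2(a) and the level $\sqrt{\log W/T}$. Depth $r=O(\log T)$ gives all the rates above in quasi-polynomial time.

## 6. Related Work

The closest work is Song et al. (2021). We take from it the premise that colluders submit identical labels, and the idea of using disagreements to eliminate their unknown strategy. Setting aside agreement cells goes back to quasi-independence (Goodman, 1968). Latent class models with unanimous components appear in Espeland and Handelman (1989).

Several papers learn dependencies among annotators without true labels. Jaffe et al. (2016) treat disjoint groups that are independent given the truth, and they analyze recovery from the population covariance. Bach et al. (2017) recover a dependency structure from order $W\log W$ samples. Varma et al. (2019) reduce this to order $d^2\log W$ in favorable cases, where $d$ is the maximum degree; their sufficient condition for identifiability requires $W$ of order at least $d^2$. In our model, order $\log W$ tasks suffice at constant collusion probabilities even when $d=W-1$.

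Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) estimate skills when a majority of the workers follow the one-coin model. Their adversaries are less restricted than ours, but must be a minority. Iannucci et al. (2026) derive detection boundaries for coordinated accounts from pairwise scores modeled as independent. In that observation model, the scan threshold for a group of size $k$ scales as $k^{-1/2}$. Joint answers give the factor $\sqrt k\,\rho^{k/2}$ here.

Our cores play the role of pure children in latent variable models. Step 1 is related to the rank constraints that Gu (2025) uses for population identifiability; see also Lee and Gu (2025). Here, however, a core member has $C$ answers and $2C$ hidden states, so it is not a full-rank child.

The inversion in $\chi_y$ is the standard correction for label noise (Natarajan et al., 2013). Three-view identification is due to Kruskal (1977) and Allman et al. (2009), and Zhang et al. (2016) used three-view moments for crowdsourcing. Lemma 3 below is a simple case of the known stability of such decompositions (Bhaskara et al., 2014), proved here for completeness. The rotation in Proposition 1(a) is the familiar ambiguity of pairwise factorizations; see Ibrahim et al. (2019) for conditions that remove it.

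## 7. Conclusions and Future Work

Disagreement within a core certifies independent work and yields an unbiased indicator of collusion. This gives an oracle property without an assumed identifiability condition, an honest majority or sparsity. It also determines how rare recoverable collusion can be.

Some limitations remain. First, our hypotheses do not contain those of Song et al. (2021) for restricted baselines, where their theorem can cover colluding pairs. Whether cores of size two suffice when $C\ge3$ is open, and we have not optimized the number ten in (A2). Second, a factor $\log T$ separates our bounds for very large cores. Third, we do not know whether the optimal rate for growing $k$ is attainable in polynomial time. The guarantees here are theoretical, and a practical implementation would need a faster Step 1.

## Appendix A. Proof of Proposition 1

(a) Let $M=\operatorname{diag}(\boldsymbol m)$. For an orthogonal matrix $O$ near the identity, define
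$$\sqrt{\boldsymbol m'}=O\sqrt{\boldsymbol m},\qquad M'=\operatorname{diag}(\boldsymbol m'),\qquad \boldsymbol a_i'=M'^{-1/2}OM^{1/2}\boldsymbol a_i,$$
where square roots of vectors are entrywise. Then $\boldsymbol m'$ sums to one, and $\boldsymbol a_i'\mathbf 1=M'^{-1/2}O\sqrt{\boldsymbol m}=\mathbf 1$. All entries remain positive by continuity. Moreover, $\boldsymbol a_i'^\top M'\boldsymbol a_j'=\boldsymbol a_i^\top M\boldsymbol a_j$. Keeping $H$ fixed and rotating in a plane containing $\sqrt{\boldsymbol m}$ gives the curve.

(b) Summing (1) over $l'$ shows that $(1-H_{i,j})\boldsymbol a_i+H_{i,j}\boldsymbol b_{i,j}$ does not depend on $j$. A partner with $H_{i,j}=0$ shows that its value is $\boldsymbol a_i$. Hence $H_{i,j}>0$ forces $\boldsymbol b_{i,j}=\boldsymbol a_i$, and by symmetry $\boldsymbol b_{i,j}=\boldsymbol a_j$. ∎

## Appendix B. Proof of Theorem 1

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide positive constants that depend only on $C$ and $\eta$. They do not depend on $K$, which is taken sufficiently large at the end.

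### B.1 Concentration

The Bernoulli divergence satisfies $\mathrm{kl}(q,p)\geq(\sqrt q-\sqrt p)^2$. By the Chernoff bound, any fixed event $F$ therefore satisfies
$$\big|\sqrt{\hat p(F)}-\sqrt{p(F)}\big|\le\sqrt{n\Lambda/T} \tag{6}$$
except with probability at most $2e^{-n\Lambda}$. Let $\Omega$ be the event that (6) holds:

- for every $n\geq1$ and every pattern of order $n$;
- with $n=4$, for the at most $C^4W$ events $\{L_B=x,\ L_{B'}\equiv l\}$ in which $B$ consists of the first three members of a core and $B'$ is the rest of that core.

There are at most $(CW)^n$ patterns of order $n$, so
$$p(\Omega^c)\le2\sum_{n\geq1}(\delta/4)^n+2(\delta/4)^4\le\delta.$$
We work on $\Omega$ for the rest of this appendix. Inequality (6) gives
$$|\hat p(F)-p(F)|\le2\tau_n\big(\min\{\hat p(F),p(F)\}\big),\qquad \hat p(F)\le2p(F)+2n\Lambda/T. \tag{7}$$

Suppose that $k$ attains the minimum defining $\varepsilon_S$, that $n\le k+5$, and that $q\lesssim h_S+\rho^k+k\Lambda/T$. Then (5) gives
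$$\tau_n(q)\lesssim\sqrt{h_S\varepsilon_S}+\varepsilon_S\lesssim\frac{h_S}{\lambda^2\sqrt K}. \tag{8}$$

### B.2 The Twin Test

**Lemma 2** *A triple passes if and only if its members are twins. Hence Step 1 returns exactly the twin classes.*

*Proof.* Let $A=(i,j,u)$ be twins and let $F$ be a pattern outside $A$. A nonconstant value $x$ of $L_A$ can occur only when $A$ is free, so
$$p(L_A=x,F)=\sum_y p(Y=y,\ A\text{ free},\ F)\,a_i(y,x_1)a_j(y,x_2)a_u(y,x_3).$$
The same formula applies to the nonconstant values $(l,l',c)$. Take
$$\gamma_c=\sum_y\boldsymbol a_u^{-1}(c,y)\,\frac{a_i(y,x_1)a_j(y,x_2)a_u(y,x_3)}{a_i(y,l)a_j(y,l')}.$$
With $p$ in place of $\hat p$, the left side of (2) is then zero for every $F$. Also $\|\boldsymbol\gamma\|_1\le C^2\eta^{-3}\le\lambda$. By (7), the sampling error is at most $2(1+\lambda)\tau_{n+3}(\hat p(F))$, so $A$ passes.

Now suppose that the members of $A$ are not all twins. There are a coalition $S$ and workers $i\in A\cap S$ and $j\in A\setminus S$. Let $k$ attain $\varepsilon_S$, and put $R=S^\circ\setminus A$. Then $|R|\geq k_S-2\geq1$.

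We will construct a linear combination $\phi=\sum_Fc_FI(F)$ of patterns outside $A$ with the following properties, where $v(x)=E[\phi\,I(L_A=x)]$.

1. We have $\sum_F|c_F|\lesssim1$. Each $F$ has order at most $\max(k,5)\le r$ and satisfies $p(F)\lesssim h_S+\rho^k$.
2. There are two workers of $A$ and two different labels such that $v(x)=0$ whenever $x$ assigns these labels to these workers, respectively.
3. We have $v(x^*)\gtrsim h_S$ for some nonconstant $x^*$.

These properties prevent $A$ from passing. If it passed, apply (2) with $x=x^*$ and with the ordering and labels from property 2. By (7), the population version of (2) holds with $8\lambda$ in place of $4\lambda$. The vector $\boldsymbol\gamma$ is the same for all $F$, so we may combine these inequalities with the coefficients $c_F$. The terms containing $\boldsymbol\gamma$ vanish by property 2. Property 1, (7) and (8) then give $|v(x^*)|\lesssim h_S/\sqrt K$. This contradicts property 3 when $K$ is large.

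*Case 1: $|R|\geq3$.* Choose disjoint $B,B'\subseteq R$ with $|B|=3$ and $|B'|=\max(k-5,0)$. By (A3), some label $l$ satisfies $p(\xi_S=l,\ j\text{ free})\geq\eta h_S/C$. Put
$$\phi=\psi_l(L_B)\,I(L_{B'}\equiv l).$$
Since $p(L_{B'}\equiv l)\le h_S+\rho^{|B'|}\le h_S+C^5\rho^k$, property 1 holds. By Lemma 1,
$$v(x)=p(\xi_S=l,\ L_A=x).$$
This vanishes whenever $x_i\ne l$, which gives property 2. Its sum over the at most $C^2$ values with $x_i=l\neq x_j$ is $p(\xi_S=l,L_j\ne l)\geq\eta^2h_S/C$, which gives property 3.

*Case 2: $|R|\le2$.* Here $k\le k_S\le4$, so $\rho^k\geq C^{-4}$ and the probability bound in property 1 is automatic.

Outside $A$ there is either an honest worker or a set of three members of one core. Indeed, otherwise every core meets $A$, so there are at most three cores, each with at most two members outside $A$. At most nine workers would then have $d_i\le1$, contrary to (A2).

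Let $w$ be this honest worker or one of these three members. Since $|R|\le2$, the core in question is not $S^\circ$, so in both cases $w\notin S$. By (A3), there are $y$ and $l$ such that
$$p(Y=y,\ \xi_S=l,\ j\text{ and }w\text{ free})\geq\eta h_S/C^2 .$$
Let $\chi$ be $\boldsymbol a_w^{-1}(L_w,y)$ if $w$ is honest, and let it be $\chi_y$ of the three core members otherwise. Given $Y$, $\xi$ and the labels it does not use, $\chi$ has mean $I(V)$, where $V=\{Y=y,\ w\text{ free}\}$.

Choose $u\in R$ and $l'\neq l$, and put
$$\phi=\chi\cdot I(L_{R\setminus\{u\}}\equiv l)\,\big[I(L_u=l)-\zeta I(L_u=l')\big],\qquad \zeta=\frac{a_u(y,l)}{a_u(y,l')}.$$
This function is bounded and uses at most five workers, so property 1 holds. When $Y=y$ and $S$ is inactive, $u$ is free and the bracket has conditional mean zero. Therefore
$$v(x)=p(V,\ \xi_S=l,\ L_A=x)-I(|R|=1)\,\zeta\,p(V,\ \xi_S=l',\ L_A=x).$$
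The second term vanishes when $x_i=l$. Summing over $x_i=l\ne x_j$ gives at least $\eta^2h_S/C^2$, which proves property 3.

If $|R|=2$, then $v(x)=0$ whenever $x_i\neq l$. If $|R|=1$, then $A$ contains two members of $S$, and $v(x)=0$ whenever their labels differ. Property 2 holds in both cases. ∎

### B.3 The Baseline

Write $\Phi(\boldsymbol g,\boldsymbol a_1,\boldsymbol a_2,\boldsymbol a_3)=\sum_yg_y\,a_1(y,\cdot)\otimes a_2(y,\cdot)\otimes a_3(y,\cdot)$.

**Lemma 3** *Let $\boldsymbol g\in[\eta^8,1]^C$, and let $\boldsymbol a_1,\boldsymbol a_2,\boldsymbol a_3$ satisfy (A1). Let $\boldsymbol g'\in[0,1]^C$, and let $\boldsymbol a'_1,\boldsymbol a'_2,\boldsymbol a'_3$ be stochastic. If the two values of $\Phi$ differ by at most $\epsilon$ entrywise, then after a permutation of $y$ all corresponding parameters differ by $O(\epsilon)$.*

*Proof.* We may assume that $\epsilon$ is below a small constant. Summing over the third index gives
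$$\boldsymbol a_1'^\top\operatorname{diag}(\boldsymbol g')\boldsymbol a_2'=\boldsymbol a_1^\top\operatorname{diag}(\boldsymbol g)\boldsymbol a_2+O(\epsilon).$$
The determinant of the right side is bounded away from zero, and all factors on the left are bounded. Hence $g'_z\gtrsim1$ for all $z$, and $\boldsymbol a'_1,\boldsymbol a'_2$ have bounded inverses. By symmetry, so does $\boldsymbol a_3'$.

The matrices $U_s=\boldsymbol a_s'\boldsymbol a_s^{-1}$ are bounded, have bounded inverses, and have unit row sums. Multiplying each mode $s$ by $\boldsymbol a_s^{-1}$ gives
$$\sum_zg'_z\,U_1(z,\cdot)\otimes U_2(z,\cdot)\otimes U_3(z,\cdot)=\sum_yg_y\,\boldsymbol e_y^{\otimes3}+O(\epsilon), \tag{9}$$
where the $\boldsymbol e_y$ are the coordinate vectors. Contract the first mode with column $z$ of $U_1^{-1}$. The left side becomes $g_z'\,U_2(z,\cdot)\otimes U_3(z,\cdot)$, and the right side is diagonal up to $O(\epsilon)$. Repeating this with the other modes gives
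$$U_s(z,y)\,U_{s'}(z,y')=O(\epsilon)\qquad(s\neq s',\ y\neq y').$$

Choose $\pi(z)$ with $U_1(z,\pi(z))\geq1/C$. The last display and the unit row sums show that $U_2(z,\cdot)$ and $U_3(z,\cdot)$ equal $\boldsymbol e_{\pi(z)}+O(\epsilon)$. The same then follows for $U_1(z,\cdot)$. Since $U_1^{-1}$ is bounded, $\pi$ is a permutation. Finally, the diagonal entries of (9) give $g'_z=g_{\pi(z)}+O(\epsilon)$. ∎

We next check that Step 2 is well defined. At most two workers with $d_i\le1$ lie outside twin classes, so the classes contain at least eight workers. It follows that $\sum_G(|G|-2)\geq3$, whether there are at most two classes or at least three. A certifiable triple $D_0$ therefore exists. For another worker $i$ in a class, any $u\in D_0$ from a different class makes $\{u,i\}$ certifiable. If there is no such $u$, the class of $i$ has at least five members, and any $u\in D_0$ works.

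Let $D$ be certifiable with $|D|\le3$. On $F_D$ all workers of $D$ are free, so
$$p(L_D=x,F_D)=\sum_yg_y\prod_{i\in D}a_i(y,x_i),\qquad g_y=p(Y=y,F_D).$$
Here $g_y\ge m_y\,p(D\text{ free})\,\eta^6\geq\eta^8$.

In Euclidean norm, the fitted table in (3) is at most twice as far from the true table as the empirical table is. Lemma 3 thus bounds the errors of the three fitted matrices by a constant times the largest error of the frequencies in (3).

The population version of (4) is $Q=\boldsymbol a_u^\top\operatorname{diag}(\boldsymbol g)\boldsymbol a_i$, so normalizing the rows of $\boldsymbol a_u^{-\top}Q$ returns $\boldsymbol a_i$. Also $E\chi_y(L_B)=m_y\,p(B\text{ free})$. All inverses involved are bounded, and all denominators are bounded away from zero.

Each estimate in Step 2 therefore has error $O(\Delta)$, where $\Delta$ is the largest error among the boundedly many frequencies it uses. These patterns have order at most nine, so $\Delta\lesssim\sqrt{\Lambda/T}\le K^{-1/2}$. In particular,
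$$\max_{l,x}|\hat\psi_l(x)-\psi_l(x)|\lesssim\sqrt{\Lambda/T}. \tag{10}$$

### B.4 Selection

Fix $G$ and $k$ in Step 3, and write $\tau=\tau_k(\hat q)$. By Lemma 1, the population values of $\hat\alpha$ and $\hat\beta_j$ are
$$\alpha=\sum_{S\supseteq G}h_S,\qquad \beta_j=\sum_{S\supseteq G,\ j\notin S}p(\xi_S\neq0,\ L_j\neq\xi_S).$$
By (A1) and (A3),
$$\beta_j\geq\eta^2\sum_{S\supseteq G,\ j\notin S}h_S. \tag{11}$$

By (10), replacing $\hat\psi_l$ with $\psi_l$ changes $\hat\alpha$ and $\hat\beta_j$ by $O(\hat q\sqrt{\Lambda/T})$. This is $O(\tau)$ because $\hat q\le C$. After the replacement, each statistic is a bounded linear combination of at most $C^5$ frequencies. These frequencies are at most $\hat q$, and their patterns have order at most $k+1$. By (7) and $\lambda\geq K$,
$$|\hat\alpha-\alpha|\le\lambda\tau,\qquad|\hat\beta_j-\beta_j|\le\lambda\tau .$$

*No false edge is added.* Suppose that $\hat\alpha>\lambda^2\tau$, so that $\alpha>\lambda(\lambda-1)\tau$. Every $j\in N\setminus G$ then satisfies
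$$\beta_j\le2\lambda\tau<\frac{2\alpha}{\lambda-1}\le\frac{\eta^2\alpha}{2}.$$
By (11), the coalitions containing both $G$ and $j$ carry more than half of the total weight $\alpha$. This is also true for $j\in G$. Any two members of $N$ therefore share a coalition.

*No true edge is missed.* Take $G=S^\circ$ and let $k$ attain $\varepsilon_S$. Then $\alpha=h_S$, and $\beta_j=0$ for $j\in S\setminus G$. By (7), $\hat q\lesssim h_S+\rho^k+k\Lambda/T$. Inequality (8) gives $h_S>2\lambda^2\tau$ when $K$ is large. Thus $\hat\alpha>\lambda^2\tau$ and $S\subseteq N$.

Step 3 therefore returns exactly the pairs with $H_{i,j}>0$. In this graph, an honest worker is isolated, and a member of $S^\circ$ has closed neighborhood $S$, which is a clique. A worker in two coalitions has neighbors in two different cores, and those neighbors are not adjacent. Hence $\hat{\mathcal S}=\mathcal S$.

### B.5 Refitting

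Put $q_S=h_S+\rho^{k_S}$, and note that $q_S\geq\Lambda/T$ by (5). The events used by $\hat h_S$ have probability $O(q_S)$ and satisfy (6) with $n=4$. Their frequencies are therefore $O(q_S)$, with errors $O(\sqrt{q_S\Lambda/T})$. Together with (10), this gives
$$|\hat h_S-h_S|\lesssim\sqrt{q_S\Lambda/T}.$$
By (8), this error is less than $h_S$ for large $K$. So $\hat h_S>0$, which completes part (a).

Finally, let $i$ lie outside all twin classes. On the event $F$ of Step 4, every coalition containing $i$ or $u$ is inactive. Hence $Q=\boldsymbol a_u^\top\operatorname{diag}(\boldsymbol g)\boldsymbol a_i$ with $g_y=p(Y=y,F)$. Conversely, if $i$ and $u$ are free, so are the at most $2d_i+2$ workers used by $F$. Thus $g_y\geq\eta^{2d_i+4}$.

The patterns in (4) have order at most $2d_i+4$. Row normalization therefore gives
$$\|\hat{\boldsymbol a}_i-\boldsymbol a_i\|\lesssim(d_i+1)\,\eta^{-2d_i}\sqrt{\Lambda/T}$$
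whenever the right side is below a small constant. Otherwise the same bound holds because the entries lie in $[0,1]$. This completes part (b). ∎

## Appendix C. Proof of Theorem 2

On $\Omega$, CORD coincides with the estimator obtained by running Steps 2 and 4 with the true twin classes and coalitions. In part (a), the hypotheses of Theorem 1 hold for large $T$, because $\lambda\to\infty$, $\Lambda/T\to0$ and $\lambda^4\varepsilon_S\to0$. Thus $p(\Omega)\to1$ in both parts. It suffices to study this oracle estimator, whose choices of workers and events are nonrandom.

(a) Let $\boldsymbol\vartheta$ denote the free coordinates of the parameters in (3). Their true value is an interior point. Let $\hat{\boldsymbol f}$ and $\boldsymbol f$ be the empirical and true tables.

By Lemma 3, $\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta=O_p(T^{-1/2})$ after permutation. For $\boldsymbol\vartheta'$ near $\boldsymbol\vartheta$, the permutation in that lemma must be the identity, since the rows of each confusion matrix are distinct. So $\|\boldsymbol\vartheta'-\boldsymbol\vartheta\|\lesssim\|\Phi(\boldsymbol\vartheta')-\Phi(\boldsymbol\vartheta)\|$, and the derivative $J$ of $\Phi$ at $\boldsymbol\vartheta$ is injective. Expanding the normal equations gives
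$$\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta=(J^\top J)^{-1}J^\top(\hat{\boldsymbol f}-\boldsymbol f)+O_p(T^{-1}).$$

Every other estimate is a function of $\hat{\boldsymbol\vartheta}$ and finitely many frequencies. By Appendix B, this function is smooth near the population values and returns the true parameter there. The multinomial central limit theorem and the delta method give joint asymptotic normality.

(b) Take $G=S^\circ$ and $k=k_S$. On a task where $S$ is active, every $\hat\chi_y(L_B)$ vanishes, so $\sum_l\hat\Psi_l=1$ exactly. Hence
$$\hat h_S-\bar h_S=\hat E\Big[I(\xi_S=0)\sum_l\hat\psi_l(L_B)\,I(L_{B'}\equiv l)\Big].$$
With $\psi_l$ in place of $\hat\psi_l$, the summand has mean zero by Lemma 1. Its second moment is $O(\rho^{k_S})$, because $p(\xi_S=0,L_{B'}\equiv l)\le\rho^{k_S-3}$. Its average is therefore $O_p(\sqrt{\rho^{k_S}/T})$.

The replacement changes the average by at most
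$$\max_{l,x}|\hat\psi_l(x)-\psi_l(x)|\cdot\sum_l\hat p(\xi_S=0,\ L_{B'}\equiv l).$$
The first factor is $O_p(T^{-1/2})$, since by B.3 it is controlled by the errors of boundedly many nonrandomly chosen frequencies. The second factor is $O_p(\rho^{k_S})$ by Markov's inequality. This proves the first claim.

Finally, $T\bar h_S$ is binomial with parameters $T$ and $h_S$. By (5) and (A3), $Th_S(1-h_S)\geq\eta\Lambda\to\infty$. The binomial central limit theorem and Slutsky's lemma give the second claim. ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

*Theorem 3(a).* Let $P_S$ be the law of $(Y,L_{\mathcal W})$ on one task, and let $P_0$ be the law without collusion. Then $P_S=(1-h)P_0+hQ_S$, where $Q_S$ is $P_0$ conditioned on $L_S\equiv Y$. Thus
$$f=\frac{dP_S}{dP_0}=1-h+h\rho^{-k}I(L_S\equiv Y).$$
Jensen's inequality gives $E_{P_0}\log f\le0$, so
$$\mathrm{KL}(P_S\|P_0)=(1-h)E_{P_0}\log f+hE_{Q_S}\log f\le h\log(1+h\rho^{-k}).$$

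Draw $S$ uniformly from the $M=\binom Wk$ sets of size $k$. We have $M\geq(W/k)^k$ and $M\geq120$. The mutual information between $S$ and the $T$ tasks is at most $T\max_S\mathrm{KL}(P_S\|P_0)\le\frac14\log M$. By Fano's inequality, the average error probability is at least
$$1-\frac{\frac14\log M+\log2}{\log M}\geq\frac12 .$$

*Theorem 3(b).* Let $\{1,2\}$ be the only coalition, active with probability $h$. Suppose that each member is correct with probability $a$ when free, and that their joint answer is correct with probability $b$. Compare
$$(a,b,h)=(0.6,\,0.8,\,0.5)\qquad\text{and}\qquad(a,b,h)=(0.8,\,0.4,\,0.25).$$
Given $Y$, both choices make the two workers both right with probability $0.58$ and both wrong with probability $0.18$. Both give each of the two disagreements probability $0.12$. With the same $\boldsymbol m$ and the same honest workers, the laws of $(Y,L_{\mathcal W})$ coincide, while the values of $H_{1,2}$ differ. ∎

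*Corollary 1.* The hypothesis gives $k\log W/T\le h^*\le\rho^k$. Since $\Lambda\lesssim\log W$, we have $\varepsilon_S\lesssim h^*$. For large $K'$, the inequalities $1\geq h\geq K'h^*$ imply both (5) and $T\geq K\Lambda$, so Theorem 1 applies.

Conversely, if $h\le h^*/3$, the models in Theorem 3(a) belong to $\mathcal M(k,h)$, and
$$Th\log(1+h\rho^{-k})\le Th^2\rho^{-k}\le\tfrac19k\log W\le\tfrac14k\log(W/k).$$
Theorem 3(a) completes the proof. ∎

*The remaining regime.* Let $3\le k\le\sqrt W$, $T\geq K\Lambda$ and $T\rho^k<k\log W$. Since $\log(1+h\rho^{-k})\le k\log(2/\rho)$, Theorem 3(a) applies whenever $h\le\log W/\{8T\log(2/\rho)\}$.

For the upper bound, put
$$k'=\min\big\{k,\ \max(3,\lceil\log T/\log(1/\rho)\rceil)\big\},\qquad r=\max(k',5).$$
Then $\rho^{k'}\le k'\log W/T$. Hence $\varepsilon_S\lesssim k'\log W/T\lesssim\log T\log W/T$, and Theorem 1 gives recovery at this order.

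## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132, 2009.

S. H. Bach, B. He, A. Ratner, and C. Ré. Learning the structure of generative models without labeled data. In *International Conference on Machine Learning*, pages 273–282, 2017.

A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In *Conference on Learning Theory*, 2014.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Journal of the Royal Statistical Society, Series C*, 28(1):20–28, 1979.

M. A. Espeland and S. L. Handelman. Using latent class models to characterize and assess relative error in discrete measurements. *Biometrics*, 45:587–599, 1989.

L. A. Goodman. The analysis of cross-classified data: independence, quasi-independence, and interactions in contingency tables with or without missing entries. *Journal of the American Statistical Association*, 63:1091–1131, 1968.

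Y. Gu. Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897, 2025.

L. Iannucci, A. Matakos, and M. Kivelä. Statistical detectability of coordination. arXiv:2610.37970, 2026.

S. Ibrahim, X. Fu, N. Kargas, and K. Huang. Crowdsourcing via pairwise co-occurrences: identifiability and algorithms. In *Advances in Neural Information Processing Systems*, 2019.

A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, and Y. Kluger. Unsupervised ensemble learning with dependent classifiers. In *International Conference on Artificial Intelligence and Statistics*, 2016.

M. Kleindessner and P. Awasthi. Crowdsourcing with arbitrary adversaries. In *International Conference on Machine Learning*, pages 2708–2717, 2018.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18(2):95–138, 1977.

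S. Lee and Y. Gu. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410, 2025.

Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *Advances in Neural Information Processing Systems*, 2020.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *Advances in Neural Information Processing Systems*, 2013.

C. Song, K. Liu, and X. Zhang. Collusion detection and ground truth inference in crowdsourcing for labeling tasks. *Journal of Machine Learning Research*, 22(190):1–45, 2021.

P. Varma, F. Sala, A. He, A. Ratner, and C. Ré. Learning dependency structures for weak supervision models. In *International Conference on Machine Learning*, 2019.

Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17(102):1–44, 2016.
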